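\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\lcm}{lcm}
\DeclareMathOperator{\adj}{adj}
\newcommand{\Z}{\mathbb{Z}}

\title{Hardness of Approximating $\Delta$-Regularity\\ and of Rounding Strict Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Strict inequalities in a mixed-integer linear problem can be rounded exactly once a number $\Delta$ is known for which the matrix of the continuous variables is $\Delta$-regular.
Halbig, Oertel, and Weninger use this in Decomposition Branching and call for efficiently computable bounds on the minimal $\Delta$.
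We show that, in the worst case, such bounds are far from the truth even on a doubly logarithmic scale.
Unless all problems in NP can be solved in time $s^{O(\log\log s)}$ on inputs of length $s$, neither $\log\Delta$ nor $\log\log\Delta$ can be approximated in polynomial time within a factor $N^{c/\log\log N}$.
Here $c>0$ is a constant, $N$ is the total number of rows and columns, and the entries are integers of absolute value at most $N$.
Restricting attention to a single inequality does not remove the difficulty.
For every $\delta\in(0,1)$, it is NP-hard to distinguish integer matrices with $n$ columns for which $x_n>0$ may be rounded to $x_n\geq 1$ for all integral right-hand sides from those for which even $x_n\geq 2^{-n^{1-\delta}}$ can cut off a vertex.
Recognizing $\Delta$-regularity is coNP-complete for rational matrices and every fixed $\Delta$, and for integer matrices if $\Delta$ is given in binary.
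\end{abstract}

{\noindent{\bf Keywords:}
Mixed-integer programming $\cdot$ Lattices $\cdot$ Subdeterminants $\cdot$ Circuit imbalance $\cdot$ Hardness of approximation}

\section{Introduction}
\label{sect:intro}

We are interested in mixed-integer linear problems with feasible set
\[
\{(x,y)\,\vert\, Ax+By\geq g,\ x\geq0,\ y\geq0,\ y\in\Z^\ell\},
\]
where $A\in\Z^{m\times n}$ and the remaining data are integral as well.
Fixing $y$ leaves a polyhedron $P(A,b)\coloneqq\{x\,\vert\,Ax\geq b,\ x\geq0\}$ with $b\in\Z^m$.
Following Appa and Kotnyek~\cite{AK}, a rational matrix is \emph{$\Delta$-regular}, for a positive integer $\Delta$, if $\Delta R^{-1}$ is integral for all its non-singular square submatrices $R$.
We write $\Delta(A)$ for the smallest such number.
All vertices of all polyhedra $P(A,b)$ lie in the lattice $\frac{1}{\Delta(A)}\Z^n$.

Halbig, Oertel, and Weninger~\cite{HOW} use this lattice to replace strict inequalities by non-strict ones.
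In this way they make Decomposition Branching~\cite{YBS} exact and finite in the presence of continuous variables.
A branching step may advance by as little as $1/\Delta$, so the method needs a $\Delta$ that is both valid and small.
For lot-sizing and facility location models, they prove that $\Delta(A)$ equals the least common multiple $L(A)$ of the nonzero entries of $A$.
For general matrices they give the lower bound $L(A)$ and a doubly exponential upper bound.
They note that no polynomial-time algorithm for $\Delta(A)$ is known and stress the need for efficiently computable bounds.

Our main result, Theorem~\ref{thm:main}, limits what any such bound can achieve.
Let $N\coloneqq m+n$ and assume that $\mathrm{NP}\not\subseteq\mathrm{DTIME}(s^{O(\log\log s)})$.
Then, for some constant $c>0$, no polynomial-time algorithm distinguishes
\[
\Delta(A)=L(A)\qquad\text{from}\qquad \Delta(A)>L(A)^{N^{c/\log\log N}},
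\]
and none approximates $\log\log\Delta(A)$ within the factor $N^{c/\log\log N}$.
Both statements hold for entries of absolute value at most $N$.
Under the Exponential Time Hypothesis (ETH) the factor improves to $N^{c/\log\log\log N}$.

The proof encodes one instance of the Hamiltonian cycle problem in many small blocks.
The relevant subdeterminants of each block lie on an arithmetic progression whose first term is needed only if the cycle exists.
By a construction of Green and Ruzsa~\cite{GR}, the progressions can be chosen so that their first terms are all different while their other terms take few values.
One linking row and one linking column then lift the resulting gap from $\log\Delta$ to $\log\log\Delta$.

Section~\ref{sect:block} introduces the blocks and derives the hardness of recognition.
Section~\ref{sect:approx} reviews related work and proves the main result.
Section~\ref{sect:rounding} treats arbitrary rounding rules that depend only on $A$ and the inequality, whether or not they use a lattice.
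Unless $\mathrm{P}=\mathrm{NP}$, every such rule that runs in polynomial time sometimes takes an almost exponentially small step where a step of length $1$ would be correct.
We do not settle the recognition of $\Delta$-regular \emph{integer} matrices for \emph{fixed} $\Delta$.

\section{Incidence Matrices with One Additional Row}
\label{sect:block}

We begin with some conventions.
The number $\Delta(A)$ is the least common multiple of the denominators of all entries of all inverses $R^{-1}$.
Hence $A$ is $\Delta$-regular if and only if $\Delta(A)$ divides $\Delta$.
For an integer matrix, $L(A)$ divides $\Delta(A)$, which in turn divides the least common multiple of the nonzero subdeterminants; compare~\cite[Lemmas~3.1 and~3.2]{HOW}.
If $A$ is block diagonal, then $\Delta(A)$ is the least common multiple of the values of its blocks.

Logarithms are to base $2$.
We use Chebyshev's estimates~\cite[Chapter~XXII]{HW}: there are $\Theta(t/\log t)$ primes up to $t$, and both their product and $\lcm\{1,\dots,t\}$ are $2^{\Theta(t)}$.

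Throughout, $H$ is a connected simple graph with $p\geq3$ nodes and one marked edge.
We call $H$ \emph{good} if it has a Hamiltonian cycle through the marked edge.
Deciding this is NP-complete~\cite{GJ}, and under ETH it cannot be done in time $2^{o(p)}$; see~\cite{IPZ} and~\cite[Chapter~14]{Cygan}.

Replace each edge of $H$ by two opposite arcs, and let $e_0$ be one of the two arcs of the marked edge.
Let $E$ be the node-arc incidence matrix of this digraph.
It is totally unimodular.
For integers $\alpha,\beta$ define
\[
G(\alpha,\beta)\coloneqq\begin{pmatrix}E\\ w^\top\end{pmatrix},
\qquad
w_e\coloneqq\begin{cases}\alpha+(p-1)\beta&\text{if }e=e_0,\\ -\beta&\text{otherwise.}\end{cases}
\]
We refer to $w^\top$ as the \emph{weight row}.
It is well known that the subdeterminants of such matrices are governed by the weights of circuits; see, for example,~\cite{Aprile}.
We need the following form of this fact.

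\begin{lemma}[Subdeterminants of a Block]\label{lem:block}
Let $\alpha,\beta\in\Z$.
\begin{enumerate}[label=(\roman*)]
\item Up to sign, every nonzero subdeterminant of $G(\alpha,\beta)$ belongs to
\[
\{1\}\cup\{i\beta\,\vert\,1\leq i\leq p\}\cup\{\alpha+j\beta\,\vert\,0\leq j\leq 2p-2\}.
\]
If $H$ is not good, the index $j=0$ can be omitted.
\item If $H$ is good and $\alpha\neq0$, there is a non-singular square submatrix $R$ containing column $e_0$ and the weight row such that the entry of $R^{-1}$ indexed by $e_0$ and the weight row is $1/\alpha$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $R$ be a non-singular square submatrix.
If $R$ misses the weight row, then $\det R=\pm1$.
Otherwise let $z$ be the vector of cofactors along the weight row, extended by zeros to all arcs.
Then $\det R=w^\top z$, the entries of $z$ are in $\{0,\pm1\}$, and $z$ spans the kernel of the other rows of $R$.

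Merge all nodes whose rows do not occur in $R$ into one node.
In the resulting digraph, $z$ is a nonzero circulation with minimal support, so its support is a single undirected cycle, possibly a loop.
In the original digraph the support is therefore an undirected path or cycle.
It has at most $p$ arcs, and exactly $p$ arcs only if it is a Hamiltonian cycle.

If $z_{e_0}=0$, then $w^\top z=\pm i\beta$ with $1\leq i\leq p$.
Otherwise we may change the sign of $z$ so that $z_{e_0}=1$.
Let $i$ be the sum of the other entries.
Then $|i|\leq p-1$ and $w^\top z=\alpha+(p-1-i)\beta$.
The case $i=p-1$ requires $p$ arcs in the support, including $e_0$, and so occurs only if $H$ is good.

(ii) Orient the Hamiltonian cycle in the direction of $e_0$.
Let $R$ consist of its $p$ arcs, any $p-1$ node rows, and the weight row.
The kernel of these node rows is spanned by the all-ones vector, and the weights on the cycle sum to $\alpha$.
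Thus $R$ is non-singular, and all entries in the column of $R^{-1}$ belonging to the weight row equal $1/\alpha$.
\end{proof}

For the rest of the paper, let $q$ be a prime with $2p<q<4p$.
Lemma~\ref{lem:block} shows that all subdeterminants of $G(q,-1)$ have absolute value at most $q$, and at most $q-1$ if $H$ is not good.
If $H$ is good, then $q$ divides $\Delta(G(q,-1))$.
Consequently,
\begin{equation}\label{eq:basic}
H\text{ is not good}\quad\Longleftrightarrow\quad G(q,-1)\text{ is $(q-1)!$-regular}.
\end{equation}

\begin{theorem}\label{thm:recognition}
The following statements hold.
\begin{enumerate}[label=(\roman*)]
\item Given an integer matrix and $\Delta$ in binary, deciding $\Delta$-regularity is coNP-complete.
\item For every fixed $\Delta\geq1$, deciding whether a rational matrix with entries given in binary is $\Delta$-regular is coNP-complete.
\item Under ETH, no algorithm computes $\Delta(A)$ for integer matrices $A$ in time $\Delta(A)^{o(1)}$ times a polynomial in the input length.
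\end{enumerate}
\end{theorem}

\begin{proof}
A violating submatrix certifies a negative answer, so both decision problems are in coNP.
Statement (i) follows from~\eqref{eq:basic}.
So does (ii), because $\frac{\Delta}{(q-1)!}\,G(q,-1)$ is $\Delta$-regular if and only if $G(q,-1)$ is $(q-1)!$-regular.
For (iii), note that $\Delta(G(q,-1))\leq\lcm\{1,\dots,q\}=2^{O(p)}$.
An algorithm as described would decide in time $2^{o(p)}$ whether $H$ is good.
\end{proof}

Theorem~\ref{thm:recognition} alone would do little harm in applications.
The two cases in~\eqref{eq:basic} are separated by the single small prime $q$, and a slightly too large $\Delta$ still gives an exact algorithm.
What matters is how well $\Delta(A)$ can be approximated.

\section{Approximation of $\Delta$-Regularity}
\label{sect:approx}

In this section we first compare our question with earlier work.
We then prove two lemmas, one for each of the two gaps, and combine them with Lemma~\ref{lem:block}.

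An integer matrix is $1$-regular exactly if it is totally unimodular, which can be tested in polynomial time by Seymour's decomposition theorem~\cite{Seymour}.
Polynomial-time recognition is also known for binet matrices~\cite{Musitelli}, which are $2$-regular, and for certain small prescribed sets of subdeterminants~\cite{CKW}.
For integral $A$, the number $\Delta(A)$ is the lcm-circuit imbalance of $(A\;\,I)$ studied by Ekbatani, Natura, and V\'egh~\cite{ENV}.

Strong inapproximability results are known for extremal subdeterminants~\cite{Khachiyan,DEFM} and for condition numbers built from their quotients~\cite{Tuncel,DHNV}.
These results concern magnitudes, whereas $\Delta(A)$ depends on which primes occur.
Indeed, in our first construction all denominators are at most $N$ whether or not $H$ is good.

The closest earlier result is the hardness of the longest path problem.
Let $\lambda$ be the largest number of edges of a path in $H$, and consider $G(p,-1)$, whose weight row is the all-ones vector.
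By the proof of Lemma~\ref{lem:block}, its subdeterminants have absolute value at most $\lambda+1$.
A directed path with $i$ arcs, together with its inner nodes and the weight row, gives an inverse with entry $1/i$.
Hence $\log\Delta(G(p,-1))=\Theta(\lambda)$.
Karger, Motwani, and Ramkumar~\cite{KMR} exclude constant approximation factors for longest paths unless $\mathrm{P}=\mathrm{NP}$, and factors $2^{\log^{1-\delta}p}$ unless NP has quasi-polynomial algorithms.
Our construction gives a larger factor, applies to $\log\log\Delta$ as well, and starts from the plain decision problem.

\subsection{Progressions with Few Distinct Terms}

The next lemma adapts a construction that Green and Ruzsa~\cite{GR} gave in their work on the arithmetic Kakeya conjecture.
They prescribe the differences of the progressions, while we prescribe the first terms.

\begin{lemma}[Overlapping Progressions]\label{lem:progressions}
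For all integers $k\geq4$ and $r\geq1$ there are an integer $M\geq k^{4r}$ with
\[
\log M=O(r\log k\log\log k)
\]
and a map $\beta$ from $\{0,\dots,M-1\}$ to itself such that each of the $k+1$ functions
\[
\alpha\mapsto\beta(\alpha),\qquad \alpha\mapsto\alpha+j\beta(\alpha)\quad(1\leq j\leq k)
\]
takes at most $Mk^{-4r}$ values.
Both $M$ and $\beta$ can be computed in time polynomial in $M$.
\end{lemma}

\begin{proof}
Let $h\coloneqq\lceil12\log k\rceil$ and let $Q$ be the product of the first $h$ odd primes.
Then $\log Q=O(h\log h)$.
Since $(2/3)^{12}\leq2^{-7}$, we have $(2/3)^h\leq k^{-7}$.
For $a\in\{0,\dots,Q-1\}$ let $y(a)\in\{0,\dots,Q-1\}$ be the residue of $a^2$ modulo $Q$.

Modulo an odd prime $t$, a quadratic polynomial with nonzero leading coefficient takes $(t+1)/2\leq 2t/3$ values.
By the Chinese remainder theorem, $y$ takes at most $Qk^{-7}$ values.

Now fix $1\leq j\leq k$, and let $\omega$ be the number of odd primes dividing $j$.
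Then $(3/2)^\omega\leq k$.
We have $a+jy(a)\equiv ja^2+a\pmod Q$, and this polynomial is quadratic modulo all but at most $\omega$ prime factors of $Q$.
So it takes at most $Q(2/3)^{h-\omega}\leq Qk^{-6}$ values modulo $Q$.
As $0\leq a+jy(a)<(k+1)Q$, the integer $a+jy(a)$ takes at most $(k+1)Qk^{-6}\leq Qk^{-4}$ values.

Finally, set $M\coloneqq Q^r$.
Write $\alpha=\sum_{i=0}^{r-1}a_iQ^i$ in base $Q$ and put $\beta(\alpha)\coloneqq\sum_{i=0}^{r-1}y(a_i)Q^i$.
Then
\[
\alpha+j\beta(\alpha)=\sum_{i=0}^{r-1}\bigl(a_i+jy(a_i)\bigr)Q^i.
\]
In both sums each coefficient takes at most $Qk^{-4}$ values, which gives the bound $Mk^{-4r}$.
In particular $Mk^{-4r}\geq1$.
\end{proof}

To see the effect on a small example, take $Q=15$.
The first term $a$ runs through all $15$ residues, but the next term $a+y(a)$ only attains the six residues $0,2,5,6,11,12$.
Each further prime factor of $Q$ nearly halves this proportion.

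\subsection{One Linking Row and One Linking Column}

A single linking row together with a single linking column can make $\Delta$ doubly exponential.
For instance, let $a=(1,2,4,\dots,2^{t-1})^\top$ and consider
\[
\begin{pmatrix}I&a\\ \mathbf{1}^\top&0\end{pmatrix}.
\]
For every nonzero subset sum $v$ of $a$, some submatrix has an inverse with corner entry $-1/v$.
So every valid $\Delta$ is a multiple of $\lcm\{1,\dots,2^t-1\}$ and has exponentially many digits.
General upper bounds such as~\cite[Lemma~3.2]{HOW} can therefore only be written down implicitly, and $\log\log\Delta$ is a natural scale on which to judge them.
The following lemma limits the growth caused by such a border.

\begin{lemma}[Bordering]\label{lem:border}
Let $B_1,\dots,B_T$ be integer matrices whose nonzero subdeterminants all divide the positive integer $K$.
Let $A$ arise from the block diagonal matrix with these blocks by appending one row and one column.
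Suppose that the new row and the new column have entries in $\{0,\pm1\}$, that each has at most one nonzero entry per block, and that their common entry is $0$.
Then
\[
\Delta(A)\quad\text{divides}\quad K^T\lcm\{1,\dots,TK^2\}.
\]
\end{lemma}

\begin{proof}
Let $S$ be a non-singular square submatrix of $A$.
It suffices to show that $\det S$ divides the stated number.
Let $D$ be the part of $S$ outside the border.
Let $u^\top$ and $v$ be the corresponding parts of the new row and the new column, if they occur in $S$.
Every nonzero subdeterminant of $D$ divides $K^T$.
Moreover, since $D$ is block diagonal, a one-dimensional left or right kernel of $D$ is supported in a single block.

If $S=D$, we are done.
If $S$ contains only the new column, then the left kernel of $D$ is one-dimensional and is spanned by the vector of cofactors along this column.
The expansion of $\det S$ along $v$ thus has only one nonzero term.
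Hence $\det S$ is, up to sign, a subdeterminant of $D$.
The same argument applies if $S$ contains only the new row.

Now let $S$ contain both, so that $\det S=-u^\top\adj(D)v$.
If $D$ is singular, then $\adj(D)$ has rank one and is the outer product of a right and a left kernel vector of $D$, both kernels being one-dimensional.
Again only one term is nonzero, and $\det S$ is a subdeterminant of $D$ up to sign.

If $D$ is non-singular, then $\det S=-\det D\cdot u^\top D^{-1}v$.
The number $u^\top D^{-1}v$ is a signed sum of at most $T$ quotients of divisors of $K$.
It therefore equals $h/K$ for an integer $h$ with $1\leq|h|\leq TK^2$.
So $\det S$ divides $h\det D$, which divides $hK^T$.
\end{proof}

\subsection{The Inapproximability Theorem}

We say that an algorithm \emph{approximates} a quantity $F(A)$ within a factor $\gamma$ if it returns a rational number between $F(A)$ and $\gamma F(A)$.
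To keep $\log\log\Delta(A)$ positive, we only require this for inputs with $L(A)\geq4$.

\begin{theorem}\label{thm:main}
There is a constant $c>0$ with the following property.
Suppose that
\begin{enumerate}[label=(\alph*)]
\item $\mathrm{NP}\not\subseteq\mathrm{DTIME}(s^{O(\log\log s)})$ and $\gamma(N)=N^{c/\log\log N}$, or
\item ETH holds and $\gamma(N)=N^{c/\log\log\log N}$.
\end{enumerate}
Consider integer matrices $A$ with $N$ rows and columns in total, entries of absolute value at most $N$, and $L(A)\geq4$.
Then no polynomial-time algorithm performs any of the following tasks for all sufficiently large $N$:
\begin{enumerate}[label=(\roman*)]
\item distinguish $\Delta(A)=L(A)$ from $\Delta(A)>L(A)^{\gamma(N)}$;
\item approximate $\log\Delta(A)$ within the factor $\gamma(N)$;
\item approximate $\log\log\Delta(A)$ within the factor $\gamma(N)$.
\end{enumerate}
\end{theorem}

\begin{proof}
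Given $H$, put $k\coloneqq2p$ and take $M$ and $\beta$ from Lemma~\ref{lem:progressions}.
The parameter $r$ is chosen at the end, and all constants are independent of it.
We may assume that $p$ is sufficiently large.
For $1\leq\alpha<M$ write $G_\alpha\coloneqq G(\alpha,\beta(\alpha))$.
Let $V$ be the set of positive integers among
\[
1,\qquad i\beta(\alpha)\quad(1\leq i\leq p),\qquad \alpha+j\beta(\alpha)\quad(1\leq j\leq 2p-2),
\]
where $\alpha$ ranges over $1,\dots,M-1$, and let $K\coloneqq\lcm V$.
All elements of $V$ are at most $kM$.
By Lemma~\ref{lem:progressions}, $|V|\leq3pMk^{-4r}\leq Mk^{-2r}$.
Since $k\leq M$, it follows that
\begin{equation}\label{eq:K}
\log K\leq 2Mk^{-2r}\log M.
\end{equation}
If $H$ is not good, Lemma~\ref{lem:block}(i) shows that every nonzero subdeterminant of every $G_\alpha$ divides $K$.
We proceed in four steps.

\medskip\noindent\emph{Step 1: A gap for $\log\Delta$.}
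Let $A_1$ be the block diagonal matrix with the blocks $G_1,\dots,G_{M-1}$ and one $(1\times1)$-block $(v)$ for each $v\in V$.
The absolute values of its nonzero entries form exactly the set $V$, so $L(A_1)=K$.
If $H$ is not good, then $\Delta(A_1)$ divides $K$, and hence $\Delta(A_1)=L(A_1)$.
If $H$ is good, then by Lemma~\ref{lem:block}(ii) each of $1,\dots,M-1$ divides $\Delta(A_1)$.
In this case $\log\Delta(A_1)=\Omega(M)$.

\medskip\noindent\emph{Step 2: A gap for $\log\log\Delta$.}
Take two copies $G_\alpha^+$ and $G_\alpha^-$ of each $G_\alpha$ and arrange these $T=2(M-1)$ blocks along the diagonal.
Append a column with entry $1$ in every weight row.
Append a row with entry $+1$ in column $e_0$ of every $G_\alpha^+$ and entry $-1$ in column $e_0$ of every $G_\alpha^-$.
All other new entries are $0$.
Call this matrix $A_2$.

If $H$ is not good, Lemma~\ref{lem:border} gives $\log\Delta(A_2)=O(TK^2)$.
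By~\eqref{eq:K},
\[
\log\log\Delta(A_2)=O(Mk^{-2r}\log M).
\]

Suppose that $H$ is good, and let $\mathcal{P}$ be the set of primes below $M$.
For $\sigma\in\{0,\pm1\}^{\mathcal{P}}$ put
\[
f(\sigma)\coloneqq\sum_{\alpha\in\mathcal{P}}\frac{\sigma_\alpha}{\alpha}.
\]
Let $\sigma\neq0$.
Then $f(\sigma)\neq0$, because the denominators are distinct primes.
For each $\alpha$ with $\sigma_\alpha\neq0$, select the submatrix from Lemma~\ref{lem:block}(ii) in the copy of $G_\alpha$ whose sign is that of $\sigma_\alpha$.
Together with the new row and column, these form a square submatrix $S$ of $A_2$.
The Schur complement of its block diagonal part is $-f(\sigma)$.
Thus $S$ is non-singular and the corner entry of $S^{-1}$ is $-1/f(\sigma)$.
So the numerator of $f(\sigma)$, in lowest terms, divides $\Delta(A_2)$.

Now let $t$ be any prime with $M\leq t<2^{|\mathcal{P}|}$.
The numbers $f(\sigma)$ have well-defined residues modulo $t$.
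By the pigeonhole principle, there are distinct $\sigma',\sigma''\in\{0,1\}^{\mathcal{P}}$ with $f(\sigma')\equiv f(\sigma'')\pmod t$.
Then $t$ divides the numerator of $f(\sigma'-\sigma'')$, and therefore $\Delta(A_2)$.
The primes below $M$ divide $\Delta(A_2)$ as in Step~1.
Hence all primes below $2^{|\mathcal{P}|}$ divide $\Delta(A_2)$, and
\[
\log\log\Delta(A_2)\geq|\mathcal{P}|-O(1)=\Omega(M/\log M).
\]

\medskip\noindent\emph{Step 3: The size of the gaps.}
Let $F$ denote either $\log\Delta(A_1)$ or $\log\log\Delta(A_2)$.
By the first two steps there is a constant $C_1\geq2$ such that $F\leq C_1Mk^{-2r}\log M$ if $H$ is not good, and $F\geq M/(C_1\log M)$ if $H$ is good.
We have $\log M=O(r\log^2k)$ and $k^{r/2}\geq r\sqrt{k}$.
So $C_1\log M<k^{r/2}$ for all large $k$ and all $r$, which gives
\begin{equation}\label{eq:gap}
k^rF<Mk^{-r/2}\ \text{ if $H$ is not good},
\qquad
F>Mk^{-r/2}\ \text{ if $H$ is good}.
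\end{equation}
An approximation of $F$ within the factor $k^r$ thus decides whether $H$ is good.
By~\eqref{eq:K}, we also have $k^r\log K<Mk^{-r/2}$ in both cases.
Therefore $\Delta(A_1)>L(A_1)^{k^r}$ if $H$ is good.

\medskip\noindent\emph{Step 4: The choice of $r$.}
Each $G_\alpha$ has between $3p-1$ and $p^2+1$ rows and columns in total.
For both $A_1$ and $A_2$ this gives $kM\leq N\leq k^2M$.
In particular, all entries have absolute value at most $N$, and the block $G_4$ has an entry that is at least $4$.
Both matrices can be constructed in time polynomial in $N$.
For a constant $C_2$ we have $\log N\leq C_2\,r\log k\log\log k$, that is,
\[
k^r\geq N^{1/(C_2\log\log k)}.
\]
Set $c\coloneqq1/(2C_2)$.

In case (a), choose $r=1$.
Since $k\leq N$, we obtain $k^r\geq\gamma(N)$.
Moreover, $N=p^{O(\log\log p)}$.
A polynomial-time algorithm for one of the three tasks would decide in time $p^{O(\log\log p)}$ whether $H$ is good, contrary to (a).

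In case (b), choose $r=\lceil\sqrt{k}\,\rceil$.
Then $\log N\geq\sqrt{k}$, so $\log\log\log N\geq\frac12\log\log k$ for large $k$.
Again $k^r\geq\gamma(N)$.
Now $N=2^{o(p)}$, and such an algorithm would contradict ETH.
\end{proof}

\begin{remark}
The reduction also rules out short certificates, regardless of how they are found.
Let $\gamma$ be as in case (a).
Suppose that every matrix with $\Delta(A)=L(A)$ had a polynomial-size, polynomial-time checkable proof of the much weaker statement $\Delta(A)\leq L(A)^{\gamma(N)}$.
Applied to $A_1$, such a proof would certify that $H$ is not good.
This would imply $\mathrm{coNP}\subseteq\mathrm{NTIME}(s^{O(\log\log s)})$.
\end{remark}

\section{Rounding of a Single Strict Inequality}
\label{sect:rounding}

To round one inequality, one does not need a lattice that works for all directions.
In~\cite[Section~2]{HOW}, a strict inequality with normal vector $u$ is first rounded by means of a number $\mu>0$ such that $\mu u$ lies in the dual of the lattice generated by the basis inverses.
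This $\mu$ can be much smaller than $\Delta(A)$.
One could also give up lattices and look for any tolerance that loses no vertex.
In this section we show that these approaches are hard as well, already for the inequality $x_n>0$.

For a matrix $B$ let $W(B)\coloneqq\{(x,Bx)\}$, a linear space with one coordinate for each column and each row of $B$.
A nonzero $z\in W(B)$ is \emph{elementary} if every vector of $W(B)$ whose support is contained in that of $z$ is a multiple of $z$.
We use two standard facts.
\begin{enumerate}[label=(E\arabic*)]
\item If $R$ is a non-singular square submatrix of $B$ and $x$ is a column of $R^{-1}$ extended by zeros, then $(x,Bx)$ is elementary.
Indeed, if the support of $(x',Bx')$ is contained in that of $(x,Bx)$, then $x'$ is supported on the columns of $R$, and $R$ maps it to a multiple of the same unit vector as $x$.
\item The quotient of two nonzero entries of an elementary vector is, up to sign, a quotient of two subdeterminants of $B$, where the empty determinant is $1$.
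This is Cramer's rule applied to $(B\;\,{-I})$.
\end{enumerate}

\begin{theorem}\label{thm:rounding}
Fix $\delta\in(0,1)$.
Consider matrices $A\in\Z^{m\times n}$ with at most four nonzero entries per column and entries of absolute value at most $n^\delta$.
It is NP-hard to distinguish the following two cases.
\begin{enumerate}[label=(\roman*)]
\item For every $b\in\Z^m$, every vertex $x$ of $P(A,b)$ satisfies $x_n\in\Z$.
\item For some $b\in\Z^m$, some vertex $x$ of $P(A,b)$ satisfies $0<x_n<2^{-n^{1-\delta}}$.
\end{enumerate}
\end{theorem}

\begin{proof}
We build $A$ as a chain of \emph{links}.
Each link has an input variable $s$, some new variables, one of which is its output, and some rows.
The input of a link is the output of the preceding link, and the first link has an input variable of its own.
There are two types of links.
\begin{itemize}
\item A \emph{graph link} has a new variable $f_e$ for each arc $e$.
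Its rows are $Ef$ and $w^\top f-s$, where $w^\top$ is the weight row of $G(q,-1)$.
Its output is $f_{e_0}$.
\item A \emph{$j$-link} has one new variable $t$, which is its output, and the single row $t-js$.
\end{itemize}
A \emph{stage} consists of a graph link followed by one $j$-link for each $j=2,\dots,q-1$.
The chain consists of $T\coloneqq p^{\lceil3/\delta\rceil}$ stages, and $x_n$ is its last output.
Every column has at most four nonzero entries, and $T\leq n\leq3p^2T$.
Hence $n^\delta\geq p^3\geq q$ bounds all entries, and $n^{1-\delta}\leq3p^2T/p^3\leq T$.
The construction takes polynomial time.

\medskip\noindent\emph{If $H$ is good, then (ii) holds.}
Since $q$ is prime, there are integers $a\geq1$ and $h$ with $a\,((q-1)!)^T=1+hq^T$.
We define $x$ along the chain.
The first input is $0$.
In the first graph link, put $f_e=a/q$ on the arcs of a Hamiltonian cycle directed through $e_0$.
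In every later graph link, put $f_e=s/q$ on these arcs.
All other arc variables are $0$.
In each $j$-link put $t=js$, except in the very last one, where $t=js-h$.

Then $x\geq0$ and $x_n=q^{-T}<2^{-n^{1-\delta}}$.
The vector $b\coloneqq Ax$ has entry $a$ in the first weight row, entry $-h$ in the last row, and zeros elsewhere.
As in the proof of Lemma~\ref{lem:block}(ii), the equations $Ax=b$ and the variables fixed to zero determine $x$ link by link.
So $x$ is a vertex of $P(A,b)$.

\medskip\noindent\emph{If $H$ is not good, then (i) holds.}
Every vertex of $P(A,b)$ is an integer combination of the columns of some inverse $R^{-1}$, extended by zeros.
So let $x$ be such a column with $x_n\neq0$.
We have to show that $x_n\in\Z$.
By (E1), the vector $z=(x,Ax)$ is elementary, and it has value $1$ in some row $\rho$.
Call the link containing $\rho$ and all later links \emph{active}.

The output of every active link is nonzero in $z$.
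Otherwise we could set all coordinates of the subsequent links to zero.
This would give a vector of $W(A)$, supported within the support of $z$, that is nonzero in row $\rho$ and zero in $x_n$.

Next, the restriction of $z$ to an active link, including its input, is elementary for the matrix of that link.
To see this, let $z'$ be a vector in the space of the link whose support is contained in that of the restriction.
Extend $z'$ to the whole chain by using a multiple of $z$ on the earlier links and a multiple of $z$ on the later links, chosen to match the input and the output of $z'$.
If the input of $z$ is zero, then so is that of $z'$, and we use zero on the earlier links.
The extension lies in $W(A)$ and is supported within the support of $z$.
So it is a multiple of $z$, as required.

Now write $x_n$ as a product with one factor per active link.
The first factor is the output of the first active link divided by $z_\rho=1$.
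Each further factor is the output of a link divided by its input.
The elementary vectors of a $j$-link, written as $(s,t,t-js)$, are the nonzero multiples of
\[
(1,j,0),\qquad(0,1,1),\qquad(1,0,-j).
\]
So an active $j$-link contributes the factor $1$ if it contains $\rho$, and the factor $j$ otherwise.
The matrix of a graph link is $G(q,-1)$ with an additional negative unit column, and its subdeterminants have absolute value at most $q-1$.
By (E2), an active graph link contributes a fraction with denominator at most $q-1$.
It is followed by the $j$-links of its stage, which together contribute $(q-1)!$.
Thus every stage contributes an integer, and $x_n\in\Z$.
\end{proof}

Call $\varepsilon>0$ \emph{safe} for $A$ if, for all $b\in\Z^m$, every vertex of $P(A,b)$ with $x_n>0$ satisfies $x_n\geq\varepsilon$.
Any rounding rule that depends only on $A$ and keeps these vertices yields a safe $\varepsilon$.
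The two rules of~\cite{HOW} give $1/\Delta$ and $1/\mu$.

\begin{corollary}\label{cor:rounding}
Fix $\delta\in(0,1)$ and assume $\mathrm{P}\neq\mathrm{NP}$.
Every polynomial-time algorithm that always returns a safe $\varepsilon$ returns $\varepsilon<2^{-n^{1-\delta}}$ for infinitely many matrices as in Theorem~\ref{thm:rounding} for which $\varepsilon=1$ is safe.
\end{corollary}

\begin{proof}
Suppose not, and apply the algorithm to the matrix constructed above.
If $H$ is not good and $p$ is large, it returns $\varepsilon\geq2^{-n^{1-\delta}}\geq2^{-T}$.
If $H$ is good, it must return $\varepsilon\leq q^{-T}<2^{-T}$.
This decides whether $H$ is good.
\end{proof}

The exponent $1-\delta$ in Corollary~\ref{cor:rounding} cannot be replaced by a constant greater than $1$.
The columns of these matrices have Euclidean norm at most $2n^\delta$.
By Cramer's rule and Hadamard's inequality, $\varepsilon=(2n^\delta)^{-n}=2^{-O(n\log n)}$ is therefore always safe.

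\section{Conclusion}
\label{sect:conclusion}

Lattice rounding makes strict inequalities exact, but finding a good lattice for a general matrix is hard.
Under the assumptions of Theorem~\ref{thm:main}, even $\log\log\Delta(A)$ cannot be approximated within an almost polynomial factor.
Unless $\mathrm{P}=\mathrm{NP}$, no efficient rounding rule that depends only on the matrix and the inequality is much better in the worst case than the rule given by Hadamard's inequality.
So some knowledge of the structure of the model, as used in~\cite{HOW} for lot-sizing and facility location, is needed to guarantee a coarse lattice.

Two questions are not answered here.
First, our factor in Theorem~\ref{thm:main} is $N^{o(1)}$, and we do not know whether a factor $N^{c}$ is hard as well.
Second, for integer matrices our reductions use values of $\Delta$ that are exponential in the size of the graph.
They do not exclude an algorithm whose running time is polynomial in $N$ and $\Delta(A)$, although Theorem~\ref{thm:recognition} excludes a subpolynomial dependence on $\Delta(A)$ under ETH.
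Such an algorithm would be useful for Decomposition Branching, which benefits most from rounding when $\Delta(A)$ is small.

\end{document}
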